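# Modelling Global Shape Priors by Nearest Neighbour Gibbs Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which priors on large shapes can be expressed by second order Gibbs random fields with part labels. Consider a lower semicontinuous shape energy that dominates a multiple of the square root of the area. We show that it is a limit of normalised large deviation rates of such fields if and only if it is translation invariant and homogeneous of degree one. Nearest neighbour interactions suffice, and no other stationary field can express more. In particular, every bounded planar set of positive area is, up to any given error, the equilibrium droplet shape of one fixed local model at all large sizes.

## 1 Introduction

#### Motivation and goals

A global shape prior assigns an energy to a shape as a whole, for instance by comparing it with aligned training shapes [5]. A Gibbs random field (GRF) of second order only compares the labels of two pixels at a time. Flach and Schlesinger [8] asked whether composite shapes can be modelled in such a distributed way, and gave experimental evidence that they can. In their models, long edges measure the lengths and breadths of the parts of a shape. This ties the shape to the size of the neighbourhood. For larger segments their models capture only spatial relations, such as "above" and "below".

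We study the question in the regime where the neighbourhood cannot help: the model is fixed and the objects become arbitrarily large. The goal is to describe all shape energies that arise in this way.

#### Related work

*Part labels.* Asymmetric pairwise constraints on a dense set of parts were used by Winn and Shotton [17]. Ordering constraints serve as shape priors in [14,16]. Our potentials are of the same kind. What we add is a proof that they can enforce an arbitrary shape, even when they are violated at positive density. Künsch, Geman and Kehagias [12] proved that hidden nearest neighbour fields are dense among stationary fields. There the window of observation is fixed before the model is chosen, so the result does not control large objects.

*Equilibrium shapes.* A large droplet of the planar Ising model takes the convex Wulff shape [6]. Cerf and Pisztora [4] treated the coexistence of several phases in the Potts model. The inverse problem has been studied for ferromagnetic energies at zero temperature. Translation invariant systems yield zonoids, and periodic systems approximate all centrally symmetric convex bodies [1,2]. In materials science it is known that particles made of several grains can have re-entrant surfaces [15]. We know of no earlier result that prescribes an arbitrary droplet shape, or an arbitrary shape energy. A closure theorem in a similar spirit was proved for linear elasticity in [3].

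#### Contributions

We characterise the shape energies that second order GRFs can express (Theorem 1). Locality turns out to impose no restriction. The models have finite potentials, so every finite labelling has positive probability. We also obtain models for scenes with an unknown number of objects of unknown sizes (Theorem 2), arbitrary equilibrium shapes (Corollary 1), and local models that reproduce global variational segmentation (Corollary 2).

The main step is a rigidity theorem. We cut a shape into many small triangles and use them as labels. A labelling of bounded energy then satisfies a transport equation in the label variable, and this equation forces its foreground to consist of complete, undistorted copies of the shape.

Section 2 describes the model and states the theorems. Section 3 proves them. The passage from energies to probabilities is carried out in Appendix A.

## 2 The shape model

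#### Probability distribution

Let $K$ be a finite set consisting of part labels and a background label $0$. We fix the neighbourhood structure
$$A=\{a_1,a_2,a_3\}=\{(1,0),\,(0,1),\,(-1,-1)\}.$$
The edges are the pairs $(t,t+a)$ with $t\in\mathbb Z^2$ and $a\in A$. They form a triangular lattice. Given real potentials $u_0$ and $u_a$, a *second order GRF* is a distribution $p$ of labellings $y:\mathbb Z^2\to K$ whose conditional distributions on finite sets $D$ are
$$p(y_D\mid y_{D^c})\propto\exp\Big[\sum_{t\in D}u_0(y_t)+\sum_{a\in A}\ \sum_{\{t,t+a\}\cap D\ne\emptyset}u_a(y_t,y_{t+a})\Big].$$
It is *stationary* if it is invariant under lattice translations. A labelling is *finite* if $y_t=0$ for all but finitely many $t$.

#### Scenes and shape energies

A *scene* is a measurable set $S\subset\mathbb R^2$, taken up to null sets. Its area is $|S|$. We use the metric
$$d(S,S')=\int_{S\triangle S'}e^{-|x|}\,dx,$$
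which describes convergence of indicator functions in $L^1_{\rm loc}$. The *silhouette* of a labelling at the real resolution $N>0$ is
$$X_N=X_N(y)=\frac1N\bigcup_{t:\,y_t\ne0}\Big(t+[-\tfrac12,\tfrac12)^2\Big).$$
It does not distinguish between the parts.

A *shape energy* is a lower semicontinuous function $F$ from scenes to $[0,\infty]$ such that $F(\emptyset)=0$ and $F(S)\ge\alpha|S|^{1/2}$ for some $\alpha>0$.

**Definition.** Distributions $p_n$ of labellings, with finite label sets $K_n$ and weights $\kappa_n>0$, *realise* $F$ if for all scenes $S$, all $\lambda\ge0$ and all $\varepsilon>0$,
$$\liminf_{n\to\infty}\liminf_{N\to\infty}\frac1{\kappa_nN}\log p_n\{d(X_N,S)\le\varepsilon\}\ \ge\ -F(S),\tag{1}$$
$$\limsup_{n\to\infty}\limsup_{N\to\infty}\frac1{\kappa_nN}\log p_n\{d(X_N,\{F\le\lambda\})>\varepsilon\}\ \le\ -\lambda.\tag{2}$$

These are the two large deviation bounds that give a meaning to $p_n\{X_N\approx S\}\approx e^{-\kappa_nNF(S)}$. The order of the limits matters. Each model has to work for objects of all large sizes.

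**Theorem 1.** *For a shape energy $F$ the following are equivalent.*

(a) *$F$ is realised by stationary distributions of any kind.*

(b) *$F(z+sS)=sF(S)$ for all scenes $S$, all $z\in\mathbb R^2$ and all $s>0$.*

(c) *$F$ is realised by stationary second order GRFs with neighbourhood structure $A$.*

*Remark 1.* Condition (b) asks for neither locality nor additivity. For example, take a compact class of scenes of unit area in a fixed disc, such as all rotations and a compact family of deformations of some training shapes. Choose any lower semicontinuous cost $c\ge1$ on this class. Let $F(S)$ be the least value of $s\,c(S')$ over all representations $S=z+sS'$ with $S'$ in the class. Put $F=\infty$ on all other non-empty scenes. This global prior satisfies (b).

#### Parts and Gibbs potentials

A *template* is a finite union of closed squares of a grid $k_0^{-1}\mathbb Z^2$, $k_0\in\mathbb N$, whose interior is connected. It may have holes. Fix templates $P_1,\dots,P_r$ on a common grid, and costs $c_1,\dots,c_r>0$.

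A *collage* is an at most countable union of copies $z_i+s_iP_{j_i}$, $s_i>0$, with disjoint interiors. Its *cost* is $\sum_is_ic_{j_i}$. We write $\mathcal C_\lambda$ for the set of collages that have a representation of cost at most $\lambda$. The empty scene is included.

**Theorem 2.** *For all $\varepsilon>0$ and $\Lambda<\infty$ there are a stationary second order GRF $p$ with neighbourhood structure $A$ and a number $\beta>0$ such that the following holds for each $\lambda\in[0,\Lambda]$.*

(i) *If $S\in\mathcal C_\lambda$ is represented by finitely many copies that do not touch, then $p\{d(X_N,S)\le\varepsilon\}\ge e^{-\beta N(\lambda+\varepsilon)}$ for all large $N$.*

(ii) *For all large $N$, $\ p\{d(X_N,\mathcal C_\lambda)>\varepsilon\}\le e^{-\beta N(\lambda-\varepsilon)}$.*

The model is constructed as follows. Translate the templates along the grid so that they are disjoint, and let $P$ be their union. Choose a large multiple $k\ge3k_0$ of $k_0$. The lines on which $x_1$, $x_2$ or $x_1-x_2$ belongs to $k^{-1}\mathbb Z$ cut the plane into *mesh triangles* of area $1/(2k^2)$. The part labels are the mesh triangles contained in $P$. We put $[T]=T$ if $T\subset P$, and $[T]=0$ otherwise.

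For a side $e$ of $T$, let $\nu_{T,e}$ be the outer normal, scaled to $k$ times the length of $e$. The three normals of $T$ sum to zero. For each $a\in A$, their scalar products with $a$ are $1$, $0$ and $-1$ in some order.

A pair of distinct labels is *regular for $a$* if it equals $([T],[T'])$ for mesh triangles $T,T'$ with a common side $e$ and $\langle a,\nu_{T,e}\rangle=1$. In words, the second label follows the first when the template is crossed in direction $a$. Define
$$J_a(\ell,\ell')=\begin{cases}0&\text{if }\ell=\ell',\\[2pt] c_j/(6k|P_j|)&\text{if }(\ell,\ell')\text{ is regular for }a\text{ and contains a part of }P_j,\\[2pt] k^3&\text{otherwise.}\end{cases}\tag{3}$$
The *energy* of a finite labelling is
$$H(y)=\sum_{a\in A}\sum_tJ_a(y_t,y_{t+a}).$$
An edge is *broken* if its two labels differ. It is a *defect* if the third case of (3) applies. The pairwise potentials are $u_a=-\beta J_a$ with $\beta$ large. The unary potential $u_0$ is chosen in Appendix A so that all labels have the same bulk free energy.

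*Remark 2.* The probability bounds will be proved on all sufficiently large finite regions with background labels outside. This is a model of the form used in [8]. Indeed, replace $u_a(\ell,\ell')$ by $u_a(\ell,\ell')-u_a(\ell,0)-u_a(0,\ell')$ and move the difference into $u_0$. The edges that leave the region then contribute nothing.

## 3 Expressive power

We first prove a deterministic statement. Constants may depend on the templates, their costs, $\Lambda$ and the test functions in use, but not on $k$, $N$ or $y$.

**Proposition 1 (rigidity).** *Let $\varepsilon>0$ and $\Lambda<\infty$, and let $k$ be sufficiently large. If $N\ge k^3$ and $y$ is a finite labelling with $H(y)\le\Lambda N$, then*
$$d\big(X_N(y),\ \mathcal C_{H(y)/N+\varepsilon}\big)\le\varepsilon.$$

#### Spatial relations between parts

Fix $k$, $N\ge k^3$ and a finite labelling with $H(y)\le\Lambda N$. By (3), it has $O(kN)$ broken edges and $O(N/k^3)$ defects.

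Place the node $t$ at $t/N$, and call the faces of the rescaled lattice *pixel triangles*. For a part $T$, let $X_T$ be the union of the rescaled pixels with label $T$. Let $\chi_T$ be the function that is affine on pixel triangles and equals $\mathbb 1\{y_t=T\}$ at $t/N$. We describe the location of the part by the measure
$$\rho_T=2k^2\,\mathbb 1_{X_T}\,dx.$$

Let $e$ be the common side of two parts $T,T'$. Consider the pixel triangles that have no defect and whose set of corner labels is exactly $\{T,T'\}$. Let $\mu_e$ be $kN$ times Lebesgue measure on their union. Call $T$ *inner* if its three neighbours lie in $P$, and in that case put
$$m_T=\tfrac13\sum_{e\subset T}\mu_e.$$
We write $\mu(g)=\int g\,d\mu$, and $\|\mu\|$ for the total variation. To explain the normalisation, suppose that $y$ depicts the copy $z+sP_j$ and that $\xi\in T\subset P_j$. Then $m_T\approx s\,\delta_{z+s\xi}$ and $\rho_T\approx s^2\delta_{z+s\xi}$.

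**Lemma 1.** *For every inner part $T$,*
$$-k\nabla\chi_T\,dx=\sum_{e\subset T}\nu_{T,e}\,\mu_e+\vartheta_T,\qquad\|\vartheta_T\|=O(k^{-2}),\tag{4}$$
*and the four measures on the right are mutually singular.*

*Proof.* Take a pixel triangle without defects on which $\chi_T$ is not constant. Since $T$ is inner, every corner label other than $T$ is a neighbour of $T$. Two different neighbours of $T$ have no common side, so only one neighbour $T'$ occurs. Let $e=T\cap T'$.

The pixel triangle has two broken edges, and both are regular. Along each of them, the lattice vector $v$ from the corner labelled $T$ to the corner labelled $T'$ satisfies $\langle v,\nu_{T,e}\rangle=1$. These two vectors are independent. Hence $\nabla\chi_T=-N\nu_{T,e}$ on this pixel triangle.

The pixel triangles with a defect have total area $O(k^{-3}N^{-1})$, and $k|\nabla\chi_T|=O(kN)$. They give the term $\vartheta_T$. ∎

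**Lemma 2.** *All masses $\|\mu_e\|$ and $\|\rho_T\|$ are $O(1)$. The measures $2k^2\chi_T\,dx$ and $2k^2\chi_T^2\,dx$ differ from $\rho_T$ by $O(k^{-2})$ in total variation.*

*Proof.* Let $R_1(T)$ and $R_2(T)$ be the numbers of maximal horizontal and vertical runs of the label $T$. We show that both are $O(N/k)$.

Suppose that $T$ is inner. The left side of (4) has integral zero, and the only linear relation between the three normals is that their sum vanishes. So the three masses $\|\mu_e\|$ agree up to $O(k^{-2})$. For $i=1,2$, (4) now gives
$$2R_i(T)=N\int|\partial_i\chi_T|\,dx=\frac Nk\big(2\|m_T\|+O(k^{-2})\big).$$
Thus $R_1(T)-R_2(T)=O(N/k^3)$.

Suppose next that the part $T'$ follows the part $T$ in direction $a_i$. Except at defects, each run of $T$ in this direction is followed by a run of $T'$, and each run of $T'$ is preceded by a run of $T$. Thus $R_i(T)-R_i(T')=O(N/k^3)$.

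Now fix one of the squares $Q$ of side $1/k_0$ that make up $P$. It consists of rows and columns of squares of side $1/k$. Up to $O(N/k^2)$, the number $R_1$ is constant along each row and $R_2$ is constant along each column. Every small square other than the four corner squares contains an inner triangle, which links its row to its column. Passing through a middle row and a middle column, we see that all the numbers $R_1(T),R_2(T)$ with $T\subset Q$ agree up to $O(N/k^2)$.

Their sum is at most the number of broken edges, which is $O(kN)$. Since $Q$ contains $2(k/k_0)^2$ parts, $R_i(T)=O(N/k)$.

The label $T$ occurs in at most $R_1(T)$ rows and $R_2(T)$ columns of pixels. Hence $|X_T|=O(k^{-2})$ and $\|\rho_T\|=O(1)$.

If $\chi_T$ is not constant on a pixel triangle, it is not constant on its horizontal or its vertical edge. There are therefore $O(N/k)$ such triangles, which gives $\|\mu_e\|=O(1)$. The functions $\chi_T$, $\chi_T^2$ and $\mathbb 1_{X_T}$ agree outside the pixels at the corners of these triangles. Those pixels have area $O(1/(kN))$, and $k/N\le k^{-2}$. ∎

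We need Wulff's inequality (see e.g. [7]). Let $W$ be a planar convex body with $0$ in its interior and support function $h_W$. Every bounded set $E$ of finite perimeter, with outer unit normal $\nu$, satisfies $\int_{\partial E}h_W(\nu)\ge2|W|^{1/2}|E|^{1/2}$. By the coarea formula and $\|f\|_2\le\int_0^\infty|\{f>\tau\}|^{1/2}d\tau$, it follows that
$$2|W|^{1/2}\|f\|_2\le\int h_W(-\nabla f)\,dx\tag{5}$$
for all compactly supported Lipschitz functions $f\ge0$.

**Lemma 3.** *For inner $T$ and $g\in C_c^\infty(\mathbb R^2)$,*
$$\sum_{e\subset T}\nu_{T,e}\,\mu_e(g)=\frac1{2k}\rho_T(\nabla g)+O(k^{-2}),\tag{6}$$
$$\mu_e(g)=m_T(g)+O(1/k)\quad\text{for }e\subset T,\tag{7}$$
$$\rho_T(g^2)^{1/2}\le m_T(g)+O(1/k)\quad\text{if }g\ge0.\tag{8}$$
*Moreover,*
$$\frac{H(y)}N\ \ge\ \sum_j\frac{c_j}{|P_j|}\sum_{T\subset P_j\text{ inner}}|T|\,\|m_T\|.\tag{9}$$

*Proof.* Test (4) with $g$, integrate by parts and use Lemma 2. This gives (6). Its right side is $O(1/k)$, so the three numbers $\mu_e(g)$ agree up to $O(1/k)$. This is (7).

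For (8), let $W$ be the triangle $kT$, translated to have centroid $0$. Then $|W|=1/2$ and $h_W(\nu_{T,e})=1/3$ for each side. Apply (5) to $f=kg\chi_T$. By subadditivity of $h_W$, (4) and Lemma 2,
$$\Big(2k^2\!\int g^2\chi_T^2\,dx\Big)^{1/2}\le\int g\,h_W(-k\nabla\chi_T)\,dx+O\Big(k\!\int\chi_T\,dx\Big)=m_T(g)+O(1/k).$$
By Lemma 2, the left side is $\rho_T(g^2)^{1/2}+O(1/k)$.

Finally, $\mu_e$ is carried by $2N\|\mu_e\|/k$ pixel triangles. Each has two regular broken edges, and each edge lies in two pixel triangles. Hence
$$\frac{H(y)}N\ge\sum_j\frac{c_j}{3k^2|P_j|}\sum_{e\subset P_j}\|\mu_e\|,$$
where $e$ runs over the common sides of two parts. Each such side belongs to at most two inner parts, so $\sum_e\|\mu_e\|\ge\frac32\sum_T\|m_T\|$. This gives (9). ∎

#### From parts to composite shapes

As $k\to\infty$, the label becomes a point $\xi$ of the template and (6) becomes a transport equation. The next lemma classifies its solutions. Deriving rigidity from a linear equation with an additional variable is familiar from kinetic formulations [10]. The argument that $\rho_\xi$ is atomic is due to Lions [13].

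**Lemma 4.** *Let $\Omega\subset\mathbb R^2$ be open and connected. Let $m_\xi,\rho_\xi$, $\xi\in\Omega$, be non-negative measures on $\mathbb R^2$ of uniformly bounded mass, with $\xi\mapsto m_\xi$ vaguely continuous and $\xi\mapsto\rho_\xi$ measurable. Suppose that*
$$\nabla_\xi\, m_\xi(g)=\rho_\xi(\nabla g)\qquad\text{for all }g\in C_c^\infty(\mathbb R^2)\tag{10}$$
*in the sense of distributions, and that for almost every $\xi$,*
$$\rho_\xi(g^2)\le m_\xi(g)^2\qquad\text{for all }0\le g\in C_c(\mathbb R^2).\tag{11}$$
*Then there are at most countably many triples $(z_i,\sigma_i,s_i)$, with $z_i\in\mathbb R^2$, $s_i>0$ and $0\le\sigma_i\le s_i$, such that for almost every $\xi$,*
$$\rho_\xi=\sum_i\sigma_is_i\,\delta_{z_i+\sigma_i\xi},\qquad\|m_\xi\|\ge\sum_is_i.$$

*Proof.* We match the atoms of different measures $m_\xi$, determine how they move, and then compute $\rho_\xi$. The first two steps take place in an open disc contained in $\Omega$.

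*Step 1: matching the atoms.* Let $\xi\ne\xi'$ lie in the disc and put $v=\xi'-\xi$. Take
$$g(x)=G(\langle v^\perp,x\rangle)\,\zeta(\langle v,x\rangle/R),$$
where $G,\zeta\in C_c^\infty(\mathbb R)$ and $\zeta(0)=1$. The derivative of $g$ along $v$ is $O(1/R)$. By (10) and continuity, $m_{\xi'}(g)-m_\xi(g)=O(1/R)$. Letting $R\to\infty$ shows that $m_\xi$ and $m_{\xi'}$ have the same projection along $v$. In particular, they give the same mass to every line parallel to $v$.

Call a direction $v$ *separating* for $\xi$ if
$$(m_\xi\otimes m_\xi)\{(x,x'):x\ne x',\ x-x'\parallel v\}=0.$$
In that case the restriction of $m_\xi$ to any line parallel to $v$ is zero or a single atom. The displayed sets are disjoint for different directions, so for each $\xi$ only countably many directions are not separating. Call $(\xi,\xi')$ *good* if $\xi'-\xi$ is separating for both points. By Fubini's theorem, almost every pair is good.

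For $s>0$, let $M_s(\xi)$ be the finite set of atoms of $m_\xi$ with mass exactly $s$. If $(\xi,\xi')$ is good, each $x\in M_s(\xi)$ has a unique *partner* $x'\in M_s(\xi')$ with $\det(x'-x,\xi'-\xi)=0$. This defines a bijection between the two sets.

*Step 2: the atoms move by homotheties.* Choose non-collinear points $\xi_0,\xi_1,\xi_2$ that form good pairs with each other and with almost every $\xi$. For such a $\xi$, let $x\in M_s(\xi)$ have the partners $x_l\in M_s(\xi_l)$. Then
$$\det(x-x_l,\ \xi-\xi_l)=0,\qquad l=0,1,2.\tag{12}$$
Let $b_0,b_1,b_2$ be the barycentric coordinates of $\xi$, so that $\sum_lb_l(\xi-\xi_l)=0$. Multiply (12) by $b_l$ and sum over $l$. The point $x$ drops out, and we obtain
$$\sum_{l<l'}b_lb_{l'}\det(x_{l'}-x_l,\ \xi_{l'}-\xi_l)=0.\tag{13}$$

For a fixed triple $(x_0,x_1,x_2)$, the left side is a polynomial in $\xi$. There are only countably many triples of atoms. After discarding a null set of points $\xi$, we may therefore assume that the polynomial vanishes identically for every triple that occurs.

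Evaluation at the midpoints $(\xi_l+\xi_{l'})/2$ shows that all three determinants in (13) vanish. So the linear part of the affine map $\xi_l\mapsto x_l$ has three different eigendirections, and the map has the form $L(\xi)=z+\sigma\xi$ with $\sigma\in\mathbb R$. By (12), $x-L(\xi)$ is parallel to all three vectors $\xi-\xi_l$. These span the plane, so $x=L(\xi)$.

Let $\mathcal L_s$ be the set of maps of this form with $L(\xi_l)\in M_s(\xi_l)$ for all $l$. We have shown that $M_s(\xi)\subset\{L(\xi):L\in\mathcal L_s\}$. A map in $\mathcal L_s$ is determined by $L(\xi_0)$, because $L(\xi_1)$ and $L(\xi_2)$ are the partners of that atom. Hence $\#\mathcal L_s\le\#M_s(\xi_0)=\#M_s(\xi)$. It follows that, for almost every $\xi$ in the disc and all $s>0$,
$$M_s(\xi)=\{L(\xi):L\in\mathcal L_s\}.$$

Two different maps $z+\sigma\xi$ agree at no more than one point. Overlapping discs therefore give the same sets $\mathcal L_s$. Since $\Omega$ is connected, there are distinct maps $L_i(\xi)=z_i+\sigma_i\xi$ and masses $s_i>0$ such that the atomic part of $m_\xi$ is $\sum_is_i\delta_{L_i(\xi)}$ for almost every $\xi\in\Omega$.

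*Step 3: the measures $\rho_\xi$.* By approximation, (11) gives $\rho_\xi(E)\le m_\xi(E)^2$ for compact sets $E$, and then for Borel sets. The complement of the set of atoms of $m_\xi$ can be split into pieces of arbitrarily small $m_\xi$-measure. Summing the inequality over these pieces shows that $\rho_\xi$ is carried by the points $L_i(\xi)$. Also, $0\le\rho_\xi(\{L_i(\xi)\})\le s_i^2$.

By density of sums of products, (10) implies
$$\int_\Omega\big[m_\xi(\nabla_\xi\Phi)+\rho_\xi(\nabla_x\Phi)\big]\,d\xi=0\qquad\text{for }\Phi\in C_c^\infty(\mathbb R^2\times\Omega).$$
Choose $\varphi\in C_c^\infty(\Omega)$ and $\psi\in C_c^\infty(\mathbb R^2)$ with $\partial_1\psi(0)=1$. Put
$$\Phi(x,\xi)=\varphi(\xi)\,\eta\,\psi\big((x-L_i(\xi))/\eta\big)$$
and let $\eta\to0$ in the first component. Dominated convergence gives
$$\int_\Omega\varphi(\xi)\big[\rho_\xi(\{L_i(\xi)\})-\sigma_is_i\big]\,d\xi=0.$$
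Thus $\rho_\xi(\{L_i(\xi)\})=\sigma_is_i$ almost everywhere, and so $0\le\sigma_i\le s_i$. ∎

*Proof of Proposition 1.* Suppose that there is a sequence of counterexamples $(k,N,y)$ with $k\to\infty$. We may assume that $H(y)/N\to\lambda$. It suffices to find a subsequence along which $X_N(y)$ converges to an element of $\mathcal C_\lambda$.

For $\xi$ in a part $T$, put $\rho^k_\xi=\rho_T$. Put $m^k_\xi=m_T$ if $T$ is inner, and $m^k_\xi=0$ otherwise. Points on sides are assigned to any part containing them. Let $\Omega$ be the interior of $P$. For large $k$, all triangles near a given compact subset of $\Omega$ are inner. By (7), locally in $\Omega$,
$$m^k_\xi(g)-m^k_{\xi'}(g)=O\big(|\xi-\xi'|+1/k\big).$$

The masses are bounded by Lemma 2. The Arzelà–Ascoli argument, applied to a countable dense set of test functions, gives a subsequence and a vaguely continuous family $m_\xi$ such that $m^k_\xi(g)\to m_\xi(g)$ locally uniformly for all $g\in C_c(\mathbb R^2)$.

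Along a further subsequence, $\rho^k_\xi(dx)\,d\xi$ converges vaguely on $\mathbb R^2\times P$. The $\xi$-marginal of the limit has bounded density. So the limit has the form $\rho_\xi(dx)\,d\xi$ with $\|\rho_\xi\|$ bounded. Squaring (8) and passing to the limit gives (11).

To obtain (10), take $\varphi\in C_c^\infty(\Omega)$. Let $\xi_T$ be the centroid of $T$ and $\xi_e$ the midpoint of $e$. Multiply (6) by $\varphi(\xi_T)/k$ and sum over $T$. The terms $\varphi(\xi_e)\nu_{T,e}\mu_e(g)$ cancel between the two sides of $e$, so we may subtract them:
$$\sum_T|T|\,\varphi(\xi_T)\rho_T(\nabla g)=\frac1k\sum_T\sum_{e\subset T}\big(\varphi(\xi_T)-\varphi(\xi_e)\big)\nu_{T,e}\,\mu_e(g)+O(1/k).$$
By (7), replacing $\mu_e(g)$ with $m_T(g)$ changes the right side by $O(1/k)$. The divergence theorem gives
$$\frac1k\sum_{e\subset T}\big(\varphi(\xi_T)-\varphi(\xi_e)\big)\nu_{T,e}=-|T|\,\nabla\varphi(\xi_T)+O(k^{-3}).$$
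In the limit, $\int\varphi\,\rho_\xi(\nabla g)\,d\xi=-\int\nabla\varphi\;m_\xi(g)\,d\xi$. This is (10).

Apply Lemma 4 in the interior of each template, and let $P_{j_i}$ be the template to which the triple $i$ belongs. By (9), lower semicontinuity of mass and Fatou's lemma,
$$\sum_is_ic_{j_i}\le\lambda.$$
Since $\mathbb 1_{X_N(y)}\,dx=\int_P\rho^k_\xi\,d\xi$, the indicators of the silhouettes converge vaguely to
$$\int_P\rho_\xi\,d\xi=\sum_{i:\,\sigma_i>0}\frac{s_i}{\sigma_i}\,\mathbb 1_{z_i+\sigma_iP_{j_i}}\,dx.$$
A limit of indicator functions has density at most one, whereas $s_i/\sigma_i\ge1$. Hence $\sigma_i=s_i$ in every term, and the copies have disjoint interiors. The limit is thus the indicator of a collage $S\in\mathcal C_\lambda$.

Vague convergence of indicators to an indicator implies convergence in $L^1_{\rm loc}$. So $d(X_N(y),S)\to0$, as required. ∎

#### Modelling scenes with many objects

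A sample of the GRF has defects at positive density, so Proposition 1 does not apply to it directly. The following statement removes this noise. It is proved in Appendix A.

**Proposition 2.** *Let $K$ be finite, with $J_a(\ell,\ell)=0$ and $J_a(\ell,\ell')>0$ for $\ell\ne\ell'$. Let $0<\varepsilon<1$. For all sufficiently large $\beta$ there are a unary potential $u_0$ and a stationary GRF $p$ with potentials $u_0$ and $u_a=-\beta J_a$ such that:*

(i) *For every finite labelling $\bar y$ and every $N$,*
$$p\{d(X_N,X_N(\bar y))\le\varepsilon\}\ge\tfrac12e^{-(1+\varepsilon)\beta H(\bar y)}.$$

(ii) *Let $\lambda>0$, and let $\mathcal K_{N,\lambda}$ be the set of silhouettes $X_N(\bar y)$ of finite labellings with $H(\bar y)\le\lambda N$. For all large $N$,*
$$p\{d(X_N,\mathcal K_{N,\lambda})>\varepsilon\}\le e^{-(1-\varepsilon)\beta\lambda N}.$$

*Proof of Theorem 2.* Take $\varepsilon'$ small in terms of $\varepsilon$ and $\Lambda$. We use both propositions with $\varepsilon'$, choosing first $k$ and then $\beta$.

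For (i), consider a copy $z+sP_j$ in $S$ and give the node $t$ the label $T$ whenever $t/N\in z+sT$ and $T\subset P_j$. We shift $z$ by $o(1)$ so that no node lies on a side. Doing this for each copy defines a finite labelling $\bar y$ with $d(X_N(\bar y),S)\to0$.

The image of each mesh side is crossed by $2sN/k+O(1)$ edges. All broken edges are regular, apart from a number bounded in $N$ near the images of the mesh vertices. The template $P_j$ contains $3k^2|P_j|+O(k)$ mesh sides. By (3),
$$\limsup_{N\to\infty}H(\bar y)/N\le(1+O(1/k))\,\lambda\le\lambda+\varepsilon'$$
if $k$ is large. Proposition 2(i) now gives (i).

Statement (ii) is trivial for $\lambda\le\varepsilon$. Otherwise, Proposition 1 shows that every element of $\mathcal K_{N,\lambda-\varepsilon'}$ is within $\varepsilon'$ of $\mathcal C_\lambda$. Proposition 2(ii) gives
$$p\{d(X_N,\mathcal C_\lambda)>2\varepsilon'\}\le e^{-(1-\varepsilon')(\lambda-\varepsilon')\beta N},$$
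which implies (ii). ∎

#### Modelling arbitrary shape energies

The cost of a collage is additive, while $F$ need not be. We therefore treat a whole scene as a single template, and attach a thin cross to it that keeps other copies away.

**Lemma 5.** *Let $F$ be a shape energy satisfying (b), and let $S_1,\dots,S_r$ be scenes with $c_j=F(S_j)\in(0,\infty)$. For all $\varepsilon>0$ and $\Lambda<\infty$ there are templates $P_j$ with $|P_j\triangle S_j|\le\varepsilon$ such that, for all $\lambda\le\Lambda$, every collage in $\mathcal C_\lambda$ is within $\varepsilon$ of $\{F\le\lambda\}$.*

*Proof.* The scales in such a collage satisfy $\sum_is_i\le s^*:=\Lambda/\min_jc_j$. Let $0<\eta<1$. The sets $S_j$ have finite area, so there is a disc $B=\{|x|\le R_0\}$ with $|S_j\setminus B|\le\eta$ for all $j$ and $\int_{B^c}e^{-|x|}dx\le\eta$. Put $R_1=(1+s^*)R_0$.

Approximate $S_j$ by finitely many grid squares, and add a thin cross and thin connecting corridors. This gives a template $P_j$ with $|P_j\triangle S_j|\le\eta$ whose interior contains
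$$\{x:\ x_1x_2=0,\ |x|\le2R_1/\eta\}.$$

Call a copy $z+sP_j$ *major* if $s\ge\eta$ and $|z|\le R_1$. Two major copies with translation vectors $z$ and $z'$ both have $(z_1',z_2)$ as an interior point. So a collage contains at most one major copy.

The copies with $s<\eta$ have total area at most $\eta s^*\max_j|P_j|$. If $|z|>R_1$, then $z+sB$ misses $B$. Since $|P_j\setminus B|\le2\eta$, all such copies together meet $B$ in area at most $2\eta(s^*)^2$.

Delete all copies that are not major. Replace the major copy $z+sP_j$, if there is one, by $z+sS_j$. The scene moves by $O(\eta)$ in the metric $d$, with a constant independent of $\eta$. The result is either empty or has energy $F(z+sS_j)=sc_j\le\lambda$. It remains to take $\eta$ small. ∎

*Proof of Theorem 1.* Clearly (c) implies (a).

*(b) implies (c).* If $F$ is infinite on all non-empty scenes, take $K=\{0\}$. Otherwise, use separability to choose scenes $S_1,S_2,\dots$ such that the pairs $(S_j,F(S_j))$ form a dense subset of $\{(S,F(S)):0<F(S)<\infty\}$.

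Apply Lemma 5 to $S_1,\dots,S_n$, and then Theorem 2, both with $\varepsilon=1/n$ and $\Lambda=n$. Call the resulting model $p_n$ and put $\kappa_n=\beta$.

Theorem 2(i), applied to the single copy $P_j$, gives (1) for each $S_j$. By density, (1) holds whenever $0<F(S)<\infty$. The empty collage gives (1) for $S=\emptyset$, and for $F(S)=\infty$ there is nothing to prove. Theorem 2(ii) and Lemma 5 give (2).

*(a) implies (b).* For an open set $\mathcal U$ of scenes, put
$$I(\mathcal U)=-\limsup_n\limsup_N\,(\kappa_nN)^{-1}\log p_n\{X_N\in\mathcal U\}.$$
By (1), $I(\mathcal U)\le F(S)$ whenever $S\in\mathcal U$. If $0\le\lambda<F(S)$, then $S$ has positive distance from the closed set $\{F\le\lambda\}$. So (2) gives $I(\mathcal U)\ge\lambda$ for small neighbourhoods $\mathcal U$ of $S$. Therefore
$$F(S)=\sup_{\mathcal U\ni S}I(\mathcal U).$$

The identity $X_N=sX_{sN}$ gives $I(s\,\mathcal U)=sI(\mathcal U)$, and hence $F(sS)=sF(S)$.

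For translations, choose $z_N\in N^{-1}\mathbb Z^2$ with $z_N\to z$. By stationarity, $X_N+z_N$ has the same law as $X_N$. For every neighbourhood $\mathcal U$ of $S+z$ there is a neighbourhood $\mathcal V$ of $S$ with $\mathcal V+z_N\subset\mathcal U$ for large $N$. Then $I(\mathcal U)\le I(\mathcal V)$, so $F(S+z)\le F(S)$. Replacing $z$ by $-z$ gives equality. ∎

#### Equilibrium shapes and segmentation

The first consequence says that the area alone can make a prescribed shape appear.

**Corollary 1.** *Let $S$ be a scene of positive area whose closure lies in a bounded open square $Q$, and let $\varepsilon>0$. There are a stationary second order GRF $p$ with neighbourhood structure $A$ and a constant $c>0$ such that, for all large $N$,*
$$p\Big\{\inf_z\big|(X_N\cap Q)\triangle(z+S)\big|\le\varepsilon\ \Big|\ |X_N\cap Q|\ge|S|\Big\}\ge1-e^{-cN}.$$

*Proof.* Put $F(z+sS)=s$, $F(\emptyset)=0$, and $F=\infty$ otherwise. This is a shape energy satisfying (b). Take $\delta>0$ small enough that $(1+\delta)S\subset Q$. Let $p=p_n$ and $\kappa=\kappa_n$ be given by Theorem 1, with $n$ large.

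By (1) for $(1+\delta)S$, the conditioning event has probability at least $e^{-\kappa N(1+2\delta)}$. By (2), outside an event of probability $e^{-\kappa N(1+3\delta)}$ we have $d(X_N,z+sS)\le\delta$ for some $z$ and some $0\le s\le1+4\delta$.

On the conditioning event this forces $|(z+sS)\cap Q|\ge|S|-O(\delta)$. Hence $s=1+O(\delta)$ and $|(z+sS)\setminus Q|=O(\delta)$. The symmetric difference in the statement is thus at most $O(\delta)+|sS\triangle S|$, which is below $\varepsilon$ for small $\delta$. ∎

The second consequence concerns variational segmentation. Let $g$ be a bounded measurable data term of compact support, and put $G(S)=F(S)+\int_Sg$. Consider
$$q_{n,N}(dy)\ \propto\ \exp\Big(-\kappa_nN\int_{X_N(y)}g\Big)\,p_n(dy).$$
The exponential is a product over pixels. It has the form of the likelihood of a conditionally independent appearance model in which all parts look alike.

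**Corollary 2.** *Suppose that $(p_n,\kappa_n)$ realise $F$. Let $\varepsilon>0$ and let $n$ be sufficiently large. With $q_{n,N}$-probability tending to one as $N\to\infty$, the silhouette $X_N$ is within $\varepsilon$ of $\{G\le\inf G+\varepsilon\}$.*

*Proof.* The function $S\mapsto\int_Sg$ is bounded and Lipschitz for $d$. Put $\delta=\varepsilon/5$. By (1), the normalising constant is at least $e^{-\kappa_nN(\inf G+\delta)}$.

Split the exceptional event into finitely many pieces on which $\int_{X_N}g$ lies in an interval $[b,b+\delta)$. On such a piece, $X_N$ stays a fixed positive distance away from $\{F\le\inf G+\varepsilon-b-2\delta\}$. By (2), or trivially if this level is negative, the unnormalised mass of the piece is at most $e^{-\kappa_nN(\inf G+\varepsilon-3\delta)}$. Its probability is therefore at most $e^{-\kappa_nN\delta}$. ∎

## 4 Conclusions

For large objects, global and distributed shape priors have the same expressive power. Spatial relations between adjacent parts determine a whole shape up to position and size, and they continue to do so in the presence of thermal noise. Neither long edges nor potentials of higher order are needed.

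The result concerns representation only. The number of labels grows with the required accuracy, and the compactness argument gives no bound on it. The weights $\kappa_n$ are dictated by the construction, and the unary potentials must be tuned to phase coexistence. It remains open how many parts a given shape requires, and whether larger neighbourhoods allow a bounded number of labels. We have also not addressed how such models could be learned efficiently from silhouettes.

## A Coexistence of all labels at low temperature

We prove Proposition 2, assuming $|K|\ge2$. The contour representation and the choice of $u_0$ are standard Pirogov–Sinai theory, with the truncation of Zahradník [18]; see also [9, Ch. 7]. We include them because we need two-sided bounds.

#### Contours

Draw the hexagonal lattice dual to the graph. The duals of the broken edges split into connected components. A *contour* $\gamma$ is a finite component, together with the labels at the ends of its broken edges. Let $|\gamma|$ be the number of these edges and $H(\gamma)$ their energy. Then $H(\gamma)\ge J_{\min}|\gamma|$ for a constant $J_{\min}>0$. Every vertex of $\gamma$ has degree at least two, so $\gamma$ has at most $|\gamma|$ vertices.

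Walk along the boundary of a face of the plane graph $\gamma$. Consecutive nodes on the side of this face coincide or are joined by an unbroken edge. So each face $f$ has a well defined label $\ell(f)$. The label of the unbounded face is the *type* of $\gamma$. The contour *encloses* whatever lies in its bounded faces.

A contour that encloses $v$ nodes has $|\gamma|\ge\sqrt v$. The number of contours of length $n$ that pass through or enclose a given point is at most $C^n$, where $C$ depends only on $|K|$.

A *region* $U$ is the interior of a finite union of closed hexagons, provided it is simply connected. Bounded faces of contours are regions. Let $\#U$ be the number of nodes in $U$, and $\#\partial U$ the number of dual vertices on its boundary. Put
$$Z_\ell(U)=\sum_y\exp\Big[-\beta H(y)+\sum_{t\in U}u_0(y_t)\Big],$$
where the sum runs over the labellings that equal $\ell$ outside $U$ and whose contours lie in $U$. The corresponding distribution $p_{U,\ell}$ is the finite volume GRF with boundary label $\ell$ on the nodes whose closed hexagons lie in $U$.

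For a contour of type $\ell$, define
$$w(\gamma)=e^{-\beta H(\gamma)}\prod_{f\text{ bounded face}}\frac{Z_{\ell(f)}(f)}{Z_\ell(f)}.$$
Call a contour *outer* if no other contour encloses it. Given the outer contours, the labellings in their bounded faces $f$ are independent, with distributions $p_{f,\ell(f)}$. Summing over the outer contours and using induction on $\#U$, we get
$$Z_\ell(U)=e^{u_0(\ell)\#U}\,\Xi_\ell(U),\qquad\Xi_\ell(U)=\sum_\Gamma\prod_{\gamma\in\Gamma}w(\gamma).\tag{14}$$
Here $\Gamma$ runs over the families of pairwise disjoint contours of type $\ell$ in $U$. The same computation shows that the outer contours under $p_{U,\ell}$ have the same law as the outer contours of a random family drawn with the weights in (14).

#### Choice of the unary potential

We claim that, for large $\beta$, there is a $u_0\in[-1,1]^K$ such that
$$|\log w(\gamma)+\beta H(\gamma)|\le|\gamma|\qquad\text{for all contours }\gamma.\tag{15}$$

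Put $\hat w(\gamma)=\min\{w(\gamma),e^{-\beta H(\gamma)+|\gamma|}\}$, and define $\hat\Xi_\ell$ with these weights. They are translation invariant and continuous in $u_0$. They are bounded by $e^{-\tau|\gamma|}$ with $\tau=\beta J_{\min}-1$.

We use the theorem of Kotecký and Preiss [11] in the following form. If $\tau$ exceeds a constant depending only on $|K|$, then
$$\log\hat\Xi_\ell(U)=\sum_{\Delta\text{ in }U}\phi(\Delta).$$
The sum is over *clusters*, which are finite sets of contours of type $\ell$ with connected union. Each term $\phi(\Delta)$ is a continuous function of the weights in $\Delta$ and is invariant under translations. For every dual vertex $x$,
$$\sum_{\Delta\text{ through }x}|\phi(\Delta)|\exp\Big(\sum_{\gamma\in\Delta}|\gamma|\Big)\le\frac16.$$

Assign to each cluster, in a way that commutes with translations, a node whose hexagon has a side in the cluster. Let $\theta_\ell(u_0)$ be the sum of $\phi(\Delta)$ over the clusters of type $\ell$ assigned to the origin. The series converges uniformly, so $\theta_\ell$ is continuous. Moreover $|\theta_\ell|\le1$.

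A cluster in $U$ is assigned to a node of $U$. A cluster assigned to a node of $U$ either lies in $U$ or meets $\partial U$. Hence
$$|\log\hat\Xi_\ell(U)-\theta_\ell\,\#U|\le\tfrac16\,\#\partial U.\tag{16}$$
By Brouwer's fixed point theorem, there is a $u_0\in[-1,1]^K$ with $u_0(\ell)=-\theta_\ell(u_0)$ for all $\ell$. We fix it.

We now prove (15) by induction on the number of enclosed nodes. Contours inside a bounded face $f$ of $\gamma$ enclose fewer nodes than $\gamma$, so they satisfy $w=\hat w$. By (14) and (16), $|\log Z_\ell(f)|\le\frac16\#\partial f$ for every label $\ell$. Since $\sum_f\#\partial f\le3|\gamma|$, (15) follows for $\gamma$.

#### Probabilities of contours

Choose $R\ge1$ such that the integral of $e^{-|x|}$ outside $[-R,R]^2$ is at most $\varepsilon/2$. Put $\delta=\varepsilon/(72R^2)$ and $\beta'=(1-\varepsilon/2)\beta$. For large $\beta$ we have $\beta'J_{\min}\ge1$ and, by (15), for every node or dual vertex $x$,
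$$\sum_{\gamma\text{ through or enclosing }x}w(\gamma)\,e^{\beta'H(\gamma)+|\gamma|}\le\delta.\tag{17}$$

Let $\Gamma$ be the family of all contours of a finite labelling $\bar y$, and let the region $U$ contain them. Let $E_\Gamma$ be the event that all members of $\Gamma$ are contours of $y$ and that no other contour of $y$ encloses any of them. We claim that
$$\prod_{\gamma\in\Gamma}w(\gamma)e^{-|\gamma|}\ \le\ p_{U,0}(E_\Gamma)\ \le\ \prod_{\gamma\in\Gamma}w(\gamma),\tag{18}$$
$$p_{U,0}(y_t\ne\bar y_t\mid E_\Gamma)\le\delta\qquad\text{for all }t.\tag{19}$$

Suppose first that no member of $\Gamma$ encloses another. By (14), the probability of $E_\Gamma$ is $\prod_\Gamma w(\gamma)\cdot\Xi'/\Xi_0(U)$, where $\Xi'$ omits all contours that meet or enclose a member of $\Gamma$. The weights are positive, so
$$1\le\Xi_0(U)/\Xi'\le\prod_{\gamma'\text{ omitted}}(1+w(\gamma'))\le\exp\sum_{\gamma\in\Gamma}|\gamma|$$
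by (17). This gives (18). Positivity also shows that, given $E_\Gamma$, any further contour $\gamma'$ is outer with probability at most $w(\gamma')$.

The same estimates hold for every boundary label. Applying them to the outer members of a general $\Gamma$, and then successively inside their faces, proves (18).

For (19), suppose that $E_\Gamma$ holds and $y_t\ne\bar y_t$. Then a contour not in $\Gamma$ encloses $t$. The outermost such contour is an outer contour within the innermost bounded face of a member of $\Gamma$ that contains $t$, or within $U$ if there is no such face. The conditional probability of this is at most $\sum_{\gamma'\text{ enclosing }t}w(\gamma')\le\delta$.

#### The lower bound

By (15) and (18), $p_{U,0}(E_\Gamma)\ge e^{-(1+\varepsilon)\beta H(\bar y)}$ as soon as $\varepsilon\beta J_{\min}\ge2$. By (19), the conditional expectation of $d(X_N(y),X_N(\bar y))$ given $E_\Gamma$ is at most $2\pi\delta\le\varepsilon/2$. Markov's inequality gives (i) for $p_{U,0}$.

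#### The upper bound

Let $V$ be the set of nodes whose rescaled pixels meet $[-R,R]^2$. For large $N$ we have $\#V\le9R^2N^2$. Let $\Gamma_v$ be the family of those contours of $y$ that enclose at least $v$ nodes, including at least one node of $V$.

A contour that encloses a member of $\Gamma_v$ also belongs to $\Gamma_v$. So $\Gamma_v$ is the contour family of a finite labelling $y^{(v)}$, obtained by filling each outermost remaining contour with its type. For the same reason, the event $\{\Gamma_v=\Gamma\}$ is contained in $E_\Gamma$. By (18), (17) and $|\gamma|\ge\sqrt v$,
$$\mathbb E\,e^{\beta'H(y^{(v)})}\le\prod_\gamma\big(1+w(\gamma)e^{\beta'H(\gamma)}\big)\le\exp\big(\delta\,\#V\,e^{-\sqrt v}\big).\tag{20}$$
The product runs over the contours that can belong to $\Gamma_v$.

Put $v_0=\lceil N^{1/4}\rceil$. Since $\#\Gamma_v\le\beta'H(y^{(v)})$, (20) shows that, outside an event of probability $v_0e^{-N^{3/2}}$,
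$$\#\Gamma_v\le\delta\,\#V\,e^{-\sqrt v}+N^{3/2}\qquad\text{for all }1\le v<v_0.$$
On $V$, the labellings $y$ and $y^{(v_0)}$ differ only at nodes enclosed by contours of $\Gamma_1\setminus\Gamma_{v_0}$. The number of these nodes is then at most
$$\sum_{1\le v<v_0}\#\Gamma_v\le2\delta\,\#V+v_0N^{3/2}\le\tfrac\varepsilon2N^2$$
for large $N$. In that case $d(X_N(y),X_N(y^{(v_0)}))\le\varepsilon$.

For $v=v_0$ and large $N$, the right side of (20) is at most $2$. So $H(y^{(v_0)})\le\lambda N$ outside an event of probability $2e^{-\beta'\lambda N}$. Altogether,
$$p_{U,0}\{d(X_N,\mathcal K_{N,\lambda})>\varepsilon\}\le2e^{-\beta'\lambda N}+v_0e^{-N^{3/2}}\le e^{-(1-\varepsilon)\beta\lambda N}$$
for all $N$ beyond a threshold that does not depend on $U$.

#### Passage to a stationary field

Let $U_n$ be a region containing $[-2n,2n]^2$. Average the distributions $p_{U_n+t,0}$ over $t\in[-n,n]^2\cap\mathbb Z^2$, and let $p$ be a weak limit point of these averages. Then $p$ is a stationary GRF with the given potentials.

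For fixed $N$, the map $y\mapsto X_N(y)$ is continuous in the product topology. Hence the event in (i) is closed and the event in (ii) is open. Both bounds therefore pass to $p$. ∎
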